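# The quantum complexity of training Support Vector Machines on random data

Claude

*Autonomous unpublished manuscript*

## Abstract

Kerenidis, Prakash and Szilágyi proposed soft-margin SVM training on $2n$ random points in $\mathbb R^n$ as a test case for an end-to-end quantum speedup. From simulations they estimated a running time of $n^{2.59}$ at fixed precision. We determine how far this can be improved when the points are standard Gaussian and already stored in QRAM, and the output is a classical hyperplane with objective error $\epsilon$ per point.

For fixed $\epsilon\in(0,1)$, the optimal exponent over all label-noise levels is $3/2$ for quantum algorithms and $2$ for classical ones. The dependence on the precision, however, is exponential. For uniformly random labels, one of the noise levels in their benchmark, the quantum query complexity as $n\to\infty$ and $\epsilon\to0$ is
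$$n^{3/2}\exp\left(\frac{1+o(1)}{4\pi\left(\epsilon+(2\pi\ln n)^{-1/2}\right)^2}\right),$$
up to factors polylogarithmic in $n$. Thus $n^{2-o(1)}$ queries are needed already at $\epsilon=1/\ln n$. With random labels and any other fixed ratio $\alpha>1$ of points to dimensions, the dependence on $1/\epsilon$ is at most polynomial. The lower bounds hold on average, against all quantum algorithms.

## 1 Introduction

Quantum algorithms for convex optimization have running times that involve instance-dependent parameters, so their advantage is often assessed on random instances. Kerenidis, Prakash and Szilágyi [1] did this for their quantum interior-point method (IPM) for second-order cone programming (SOCP). They trained soft-margin SVMs on $m=2n$ random points in $\mathbb R^n$, with label noise $p\in\{0,0.1,\dots,1\}$ and precision $\epsilon=0.1$. The fitted exponent was $2.59$, against $3.11$ and $3.31$ for two classical solvers. Their experiments also suggested a polynomial dependence on $1/\epsilon$.

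Such a comparison concerns particular solvers, and worst-case lower bounds do not say what can be achieved on random data. In this paper we determine the complexity of the benchmark itself, for Gaussian points.

### 1.1 Our results and techniques

As in [1], the data are already in QRAM and the hyperplane must be returned classically. At fixed precision we give a quantum algorithm with running time $\widetilde O(n^{3/2})$ and a classical one with running time $\widetilde O(n^2)$. Both are optimal up to logarithmic factors for $p=1/2$. In this model the speedup proposed in [1] therefore exists, and its size is $\widetilde\Theta(\sqrt n)$.

Our main result shows how quickly it disappears as the precision improves. Define $\Lambda$ by
$$\frac1{2\sqrt{\pi\Lambda}}=\epsilon+\frac1{\sqrt{2\pi\ln n}}.\tag{1}$$
For $p=1/2$, $m=\lfloor\alpha n\rfloor$, any fixed $\gamma>0$ and sufficiently small $\epsilon$, we obtain the following bounds, up to factors polylogarithmic in $n$.

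| Ratio | Quantum queries | Range |
|---|---|---|
| $1<\alpha<2$ | $n^{3/2}$ | $\epsilon\ge K/n$, for a constant $K$ |
| $\alpha=2$ | between $n^{3/2}e^{(1-\gamma)\Lambda}$ and $n^{3/2}e^{(1+\gamma)\Lambda}$ | $\epsilon>0$ |
| $\alpha>2$ | between $n^{3/2}/\epsilon$ and $n^{3/2}/\epsilon^{1+\gamma}$ | $\epsilon\ge n^{-1/2}\ln n$ |

The ratio used in [1] is exceptional because it is Cover's threshold for linear separability [9]. At this threshold, the best hinge loss available with weights of norm $R$ decays only like $1/\sqrt{\ln R}$. A near-optimal weight vector must therefore be exponentially long. We show that a constant fraction of the points must then lie exponentially close to its hyperplane.

The quantum part of the proof shows that finding *any* slab of small width $\eta$ containing a constant fraction of the points takes $\Omega(\min\{n^{3/2}/\eta,n^2\})$ queries. We keep the signs of the input in superposition and regard the distance from a point to the output hyperplane as a position observable. Confining this position requires a large conjugate momentum, and each query supplies little. The direction of the slab is chosen by the algorithm, so we bound the momentum in all directions at once, using a matrix norm.

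The results have three limitations. The published version of [1] does not specify the law of the points, and we take it to be Gaussian. Our lower bounds are proved only for $p=1/2$. Finally, the bounds are asymptotic and do not predict timings at the sizes simulated in [1].

### 1.2 Related work

Dalzell et al. [2] estimated the resources of quantum IPMs for SOCP, and Binkowski [3] gave practical lower bounds for hybrid IPMs. Both concern specific algorithms. The recent IPM of Augustino et al. [4] has polylogarithmic dependence on $1/\epsilon$, with a running-time bound of at least $n^{5/2}$ at our problem sizes. A multiplicative-weights approach to SOCP appears in [5].

The closest query lower bounds are $\Omega(n^2)$ for linear programs [6], $\Omega(n/\epsilon)$ for normalized ridge regression [7], and $\Omega(\sqrt m+\sqrt n)$ for constant-precision classification [8]. All three use specially constructed instances. We know of no earlier superlinear quantum lower bound for SVM training on Gaussian data with random labels.

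Our geometric arguments build on the theory of the perceptron [9, 10] and its treatment by Gaussian comparison [11]. Lemma 5 is a quantitative form of the Wasserstein bound of Montanari and Zhou [12], and Lemma 6 is a calculation of the kind in [13]. Franz, Sclocchi and Urbani [14] found logarithmic behavior of linear penalties near the satisfiability threshold by methods of statistical physics.

Keeping the input in superposition goes back to Ambainis [15], and counting its excitations to Zhandry [16]. For one point and a fixed direction, our argument resembles the lower bound for mean estimation [17] and the uncertainty relation for squeezed spins [18]. Lemma 4 uses the compressible-vector argument of [19]. The algorithm combines the proximal point method [20] with iterative refinement, which is also used in [4].

## 2 Preliminaries

### 2.1 Random SVM instances

Fix $\alpha>1$ and $p\in[0,1]$, and let $m=\lfloor\alpha n\rfloor$. The points $x_1,\dots,x_m$ are independent $N(0,I_n)$ vectors. The label $y_i$ is $\operatorname{sgn}(x_i^\top w^\circ)$, flipped independently with probability $p$. Here $w^\circ$ is a hidden unit vector independent of the points.

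Let $A$ be the matrix with rows $a_i=y_ix_i$. For $p=1/2$, it is standard Gaussian and independent of $y$.

Products and functions of vectors are taken coordinatewise. We write $\operatorname{av}(v)=\frac1m\sum_iv_i$ and $t_\pm=\max\{\pm t,0\}$. The margins, loss and objective of a classifier $(w,b)$ are
$$M=Aw+by,\qquad L=\operatorname{av}\big((1-M)_+\big),\qquad F=\frac{\|w\|^2}m+L.$$
Thus $mF$ is the SVM objective of [1] with $C=1$, the value used in its experiments.

A classifier is *$\epsilon$-optimal* if $F\le F^*+\epsilon$, where $F^*=\min F$. The duality gap in [1] is divided by the number of cones, which is $\Theta(m)$, so it measures error on the same scale. We do not require a dual certificate.

Let $Q(n,\epsilon)$ be the least number of queries with which a quantum algorithm finds an $\epsilon$-optimal classifier with probability at least $2/3$, over the instance and its measurements. "With high probability" (w.h.p.) means with probability tending to one. Constants may depend on all fixed parameters, and $\widetilde O$ hides powers of $\ln n$.

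### 2.2 The input model

A query reads a label, an entry of the data, or a cell of the QRAM data structure [21] used in [1]. That structure holds the signs of the entries and partial sums of powers of their magnitudes. We do not count the time needed to load it, and we count arithmetic operations at unit cost.

For the lower bounds we take $p=1/2$ and strengthen the model. Write $A_{ij}=\omega_{ij}\sigma_{ij}$ with $\omega_{ij}=|A_{ij}|$. The algorithm receives $y$ and $\omega$ for free and pays only for queries to the independent uniform signs $\sigma_{ij}$. A constant number of these simulates any query above.

The upper bounds use one quantum subroutine.

**Lemma 1 (Matrix-vector products).** Suppose $|A_{ij}|\le\ln n$ for all $i,j$. Given a classical vector $v$, every coordinate of $Av$ can be estimated within $\eta$, in total time $\widetilde O(n^{3/2}(1+\|v\|/\eta))$ and with any inverse-polynomial failure probability. The same holds for $A^\top$.

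*Proof.* We have $a_i^\top v=\|v\|_1\,\mathbb E_j[A_{ij}\operatorname{sgn}v_j]$, where $j$ has probability $|v_j|/\|v\|_1$. Store this distribution in QRAM. Amplitude estimation [22], followed by taking a median, gives the required estimate in time $\widetilde O(1+\|v\|_1/\eta)$. Now use $\|v\|_1=O(\sqrt n\|v\|)$ and repeat for each coordinate. ∎

### 2.3 Gaussian matrices

Multiplying rows by signs preserves singular values. Standard Gaussian estimates [23] therefore give, for every $p$ and some $c_0>0$, w.h.p.
$$\|A\|\le2\sqrt m,\qquad\max_{i,j}|A_{ij}|\le3\sqrt{\ln n},\qquad\max_{|J|\le c_0n}\left\|\tfrac1nA_JA_J^\top-I\right\|\le\tfrac14.\tag{2}$$
Here $A_J$ consists of the rows indexed by $J$. Below, $G\in\mathbb R$, $g\in\mathbb R^m$ and $h\in\mathbb R^n$ denote independent standard Gaussians.

We use Gordon's min-max inequality [24] in the following form (see also [25]). Let $A$ be standard Gaussian, let $u_\iota$ be unit vectors depending continuously on an index $\iota$ in a compact set, and let $f$ be continuous. Then
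$$\Pr\Big[\min_\iota\max_{\|v\|=1}\big(v^\top Au_\iota+f(\iota,v)\big)\le0\Big]\le2\Pr\Big[\min_\iota\max_{\|v\|=1}\big(g^\top v+h^\top u_\iota+f(\iota,v)\big)\le0\Big].$$

**Lemma 2.** Let $A$ be standard Gaussian and let $\mathcal S\subseteq\mathbb R^m$ be closed.

1. The probability that $Au\in\mathcal S$ for some unit vector $u$ is at most $2\Pr[\operatorname{dist}(g,\mathcal S)\le\|h\|]$.
2. If $\mathcal S$ is convex, the probability that $Au\notin\mathcal S$ for all $\|u\|\le1$ is at most $2\Pr[\operatorname{dist}(g,\mathcal S)\ge\|h\|]$.

*Proof.* By intersecting with growing balls, we may assume that $\mathcal S$ is compact. For part 1, take $\iota=(u,z)$ with $z\in\mathcal S$, and $f=-v^\top z$.

In part 2, separation gives a unit vector $v$ with $\|A^\top v\|-\min_{z\in\mathcal S}v^\top z\le0$. Apply the inequality to $A^\top$, with $v$ as the index. The comparison event says that $\|h\|\le\min_{z\in\mathcal S}v^\top(z-g)$ for some unit $v$, and this minimum is at most $\operatorname{dist}(g,\mathcal S)$. ∎

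## 3 The complexity of random SVMs

All statements refer to the Gaussian instances and the input model of Section 2, with $n$ sufficiently large.

**Theorem 1 (Fixed precision).** Fix $1<\alpha\le2$ and $0<\epsilon<1$. For every fixed $p$, an $\epsilon$-optimal classifier can be found w.h.p. in quantum time $\widetilde O(n^{3/2})$ and in classical time $\widetilde O(n^2)$. For $p=1/2$, success probability $2/3$ requires $\Omega(n^{3/2}/\sqrt{\ln n})$ quantum queries, or $\Omega(n^2)$ classical queries.

**Theorem 2 (The threshold).** Let $m=2n$ and $p=1/2$, and define $\Lambda$ by (1). For every $\gamma\in(0,1)$ there are $\epsilon_0,n_0>0$ such that, for $0<\epsilon\le\epsilon_0$ and $n\ge n_0$,
$$n^{3/2}e^{(1-\gamma)\Lambda}\le Q(n,\epsilon)\le\widetilde O\big(n^{3/2}e^{(1+\gamma)\Lambda}\big).$$
When $e^{(1+\gamma)\Lambda}<\sqrt n$, the upper bound also holds for the running time.

In particular, for every constant $a>0$,
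$$Q\left(n,\frac a{\sqrt{\ln n}}\right)=n^{\frac32+\frac1{2(1+\sqrt{2\pi}\,a)^2}+o(1)}.$$
Every exponent strictly between $3/2$ and $2$ occurs. Taking $a$ small rules out any bound of the form $n^{2-\Omega(1)}\operatorname{poly}(1/\epsilon)$, and even $n^{2-\Omega(1)}\exp(o(1/\epsilon^2))$.

**Theorem 3 (Away from the threshold).**

1. If $1<\alpha\le2$ and $(\alpha,p)\ne(2,1/2)$, a classifier with $F=O(1/n)$ can be found w.h.p. in quantum time $\widetilde O(n^{3/2})$.
2. If $\alpha>2$ and $p=1/2$, there is $\epsilon_0>0$ such that, for every fixed $\gamma>0$ and $n^{-1/2}\ln n\le\epsilon\le\epsilon_0$,
$$\Omega(n^{3/2}/\epsilon)\le Q(n,\epsilon)\le\widetilde O(n^{3/2}/\epsilon^{1+\gamma}).$$

The precision-dependent lower bounds follow from a statement that does not mention optimization.

**Theorem 4 (Thin slabs).** Fix $\alpha>1$ and $\phi\in(0,1)$. There is $c>0$ with the following property. Let $A$ be standard Gaussian and $0<\eta\le c$. Suppose a quantum algorithm outputs, with probability at least $1/2$, a unit vector $u$ and a number $\beta$ such that $|a_i^\top u-\beta|\le\eta$ for at least $\phi m$ rows. Then it makes at least $c\min\{n^{3/2}/\eta,n^2\}$ sign queries.

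For comparison, the running-time expression $n\sqrt r\,\zeta\kappa/\delta^2$ of [1] is $\Omega(n^{5/2})$ on these instances. The Newton matrix contains the data, so its Frobenius norm and largest absolute row sum are $\Omega(n)$. Once the gap is $O(1)$, some slack variable or its dual is $O(1)$. This gives a column of norm $O(1)$, whence $\zeta\kappa=\Omega(n)$. It also gives $\delta=O(1)$, while $r=\Theta(n)$.

## 4 Technical results

We first prove Theorem 4, then describe near-optimal classifiers, and finally derive the lower bounds of Theorems 1–3. Except in Lemma 6, we take $p=1/2$.

### 4.1 The effect of a query

Fix $y$ and $\omega$. Represent each sign by a qubit initially in the state $|+\rangle$, with Pauli operators $X_{ij},Y_{ij},Z_{ij}$. A query applies $Z_{ij}$ or the identity, controlled by the algorithm's address register. All other operations act on the algorithm's registers.

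Measuring the output and all the $Z_{ij}$ reproduces the joint distribution of the output and a random input. We write $\langle\cdot\rangle$ for expectation in the state $\Psi$ reached after $T$ queries.

**Lemma 3.** Let $\Gamma$ be a real function of the commuting observables $Y_{ij}$ that changes by at most $d$ when one argument changes sign. Then $\langle\Gamma\rangle$ differs from its initial value by at most $dT$. The same holds for functions of the $X_{ij}$.

*Proof.* Conjugation by $Z_{ij}$ changes the sign of one argument, so $\|Z_{ij}\Gamma Z_{ij}-\Gamma\|\le d$. A query is a direct sum of such operations and identities. The other operations commute with $\Gamma$. ∎

For example, let $N_i=\frac12\sum_j(1-X_{ij})$ and $N=\sum_iN_i$. Initially $N=0$, so
$$\langle N\rangle\le T.\tag{3}$$

### 4.2 Finding a thin slab

Call a unit vector $u$ *$\rho$-spread* if its restriction to $J(u)=\{j:|u_j|\le(\rho n)^{-1/2}\}$ has norm at least $\rho$.

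**Lemma 4.** There is a constant $\rho>0$ such that w.h.p. the following holds for all unit $u$ and all $\beta$. If $|a_i^\top u-\beta|\le\rho$ for at least $\phi m$ rows, then $u$ is $\rho$-spread.

*Proof.* The unit vectors with at most $\rho n$ nonzero coordinates have a $\rho$-net of size at most $2^n(3/\rho)^{\rho n}\le8^n$. A vector $u$ that is not spread lies within $3\rho$ of a net point $u'$.

Assume (2), and suppose $(u,\beta)$ is a counterexample. Then $|\beta|\le\rho+2/\sqrt\phi$, so $\beta$ is within $\rho$ of one of $O(1)$ grid points $\beta'$. At most $\phi m/2$ rows have $|a_i^\top(u-u')|>9\rho/\sqrt\phi$. Hence at least $\phi m/2$ rows satisfy $|a_i^\top u'-\beta'|\le11\rho/\sqrt\phi$.

For fixed $(u',\beta')$ and small $\rho$, this has probability at most $2^m(9\rho/\sqrt\phi)^{\phi m/2}$. A union bound finishes the proof when $\rho$ is small enough. ∎

*Proof of Theorem 4.* Take $\rho$ from Lemma 4 and assume $c\le\rho$. Choose $K$ with $\Pr[|G|\notin[1/K,K]]\le\rho^3/4$, and let $\chi_{ij}$ indicate that $\omega_{ij}\in[1/K,K]$. W.h.p. each row of $\chi$ has at most $\rho^3n/2$ zeros.

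For a spread vector $u$, put $J_i=\{j\in J(u):\chi_{ij}=1\}$ and $t_{ij}=\omega_{ij}|u_j|$. We have $\sum_{j\in J(u)}|u_j|\ge\rho^{5/2}\sqrt n$, and the zeros in a row of $\chi$ remove at most $\frac12\rho^{5/2}\sqrt n$ from this sum. Thus, for constants $c_1,c_2>0$,
$$t_i:=\sum_{j\in J_i}t_{ij}\ge c_1\sqrt n,\qquad\max_{j\in J_i}t_{ij}\le c_2/\sqrt n.\tag{4}$$
Enlarging $\eta$ only makes the task easier, so we assume $\eta\ge c_2/\sqrt n$.

Define the *score* to be the fraction of rows in the output slab if $u$ is spread, and zero otherwise. By Lemma 4 and averaging, we may fix magnitudes for which (4) holds and the expected score is at least $\phi/3$.

**Bounding the momentum.** Consider
$$\Gamma=\max_{s\in[-1,1]^n}\sum_i\Big|\sum_j\chi_{ij}s_jY_{ij}\Big|.$$
Initially the $Y_{ij}$ are independent uniform signs. A matrix with independent centered entries bounded by one has expected operator norm $O(\sqrt m+\sqrt n)$ [23]. Since $\Gamma\le\sqrt{mn}\,\|(\chi_{ij}Y_{ij})\|$, Lemma 3 gives
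$$\langle\Gamma\rangle\le O(n^{3/2})+2T.\tag{5}$$

Now condition on an output $(u,\beta)$ with $u$ spread, and denote conditional expectation by $\langle\cdot\rangle'$. Define
$$W_i=\sum_j\omega_{ij}u_jZ_{ij}-\beta,\qquad P_i=\sum_{j\in J_i}\operatorname{sgn}(u_j)Y_{ij}.$$
Whatever the output is, $\sum_i|P_i|\preceq\Gamma$. Let $\Pi_i$ be the projector onto $|W_i|\le\eta$.

**A positive commutator.** Let $f$ clip its argument to $[-3\eta,3\eta]$. For $j\in J_i$, let $W_i^{(j)}$ be $W_i$ without its $j$-th term, and set
$$D_j=\tfrac12\left(f(W_i^{(j)}+t_{ij})-f(W_i^{(j)}-t_{ij})\right).$$
This operator does not act on qubit $(i,j)$. Since $t_{ij}\le\eta$, it satisfies $t_{ij}\Pi_i\preceq D_j\preceq t_{ij}I$.

The operator $f(W_i)-\operatorname{sgn}(u_j)D_jZ_{ij}$ does not act on that qubit either. Using $[Y,Z]=2\mathrm iX$, we obtain
$$H_i:=\frac1{2\mathrm i}[P_i,f(W_i)]=\sum_{j\in J_i}D_jX_{ij}.$$
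In particular, $\|H_i\|\le t_i$. Also $D_jX_{ij}\succeq D_j-t_{ij}(1-X_{ij})$, because $D_j$ commutes with $X_{ij}$. Therefore
$$\langle H_i\rangle'\ge t_i\langle\Pi_i\rangle'-\frac{2c_2}{\sqrt n}\langle N_i\rangle'.\tag{6}$$

**Comparing the bounds.** For $\tau>0$, let $E$ project onto $|P_i|\le\tau$. The commutator formula gives $\|EH_iE\|\le3\eta\tau$, and Markov's inequality gives $\langle I-E\rangle'\le\langle|P_i|\rangle'/\tau$. Since $H_i-EH_iE=(I-E)H_i+EH_i(I-E)$,
$$\langle H_i\rangle'\le3\eta\tau+2t_i\sqrt{\langle|P_i|\rangle'/\tau}.$$
Together with (4) and (6), this yields
$$\langle\Pi_i\rangle'\le\frac{3\eta\tau}{c_1\sqrt n}+2\sqrt{\frac{\langle|P_i|\rangle'}\tau}+\frac{2c_2\langle N_i\rangle'}{c_1n}.$$

Take $\tau=\phi c_1\sqrt n/(30\eta)$, and average over rows and outputs. Measuring the output does not change the average of an observable on the input qubits. Hence (3), (5) and concavity imply
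$$\frac\phi3\le\frac\phi{10}+O\left(\sqrt{\eta+\frac{\eta T}{n^{3/2}}}\right)+O\left(\frac T{n^2}\right).$$
For sufficiently small $c$, this is the claimed bound. ∎

### 4.3 Near-optimal classifiers

Put $\Delta=(\ln n)^{1/8}/\sqrt n$. By Chebyshev's inequality, an average of $m$ independent variables of bounded variance is w.h.p. within $\Delta$ of its mean. For a function $\psi$, define
$$D(\psi)=\mathbb E[G\psi(G)]+\sqrt{\mathbb E[\psi(G)^2]/\alpha}.$$

**Lemma 5 (Test functions).** Let $\psi$, possibly depending on $n$, satisfy $|\psi(t)|=O(1+|t|)$ and $\mathbb E[\psi(G)^2]=\Omega(1)$. Fix an interval $\mathcal I$. W.h.p., every classifier with $L\le1$ has $|b|\le3+6\|w\|$ and admits a vector $\tilde g\in\mathbb R^m$ for which $v=\psi(\tilde g)$ satisfies
$$\operatorname{av}(v)=\mathbb E\psi(G)+O(\Delta),\qquad\operatorname{av}(vM)\le D(\psi)\|w\|+O\big((1+\|w\|)\Delta\big).$$
Moreover, a $\Pr[G\in\mathcal I]+o(1)$ fraction of the coordinates of $\tilde g$ lie in $\mathcal I$.

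*Proof.* Condition on labels with $|\operatorname{av}(y)|\le\Delta$. At least $m/3$ rows have $y_ib=-|b|$, so (2) gives $L\ge|b|/3-2\|w\|$. This bounds $b$.

Let $\mathcal G$ be the set of vectors $g$ for which the averages of $\psi(g)$, $\psi(g)^2$, $g\psi(g)$, $y\psi(g)$ and $1_{\mathcal I}(g)$ are all within $\Delta$ of their means. Its Gaussian measure tends to one.

Apply Lemma 2(1) to the points at distance at least $\sqrt n(1+\Delta)$ from $\mathcal G$. W.h.p., every unit $u$ has some $\tilde g\in\mathcal G$ with $\|Au-\tilde g\|\le\sqrt n(1+\Delta)$. By Cauchy–Schwarz,
$$\operatorname{av}(v\cdot Au)\le\operatorname{av}(v\tilde g)+(1+\Delta)\sqrt{\operatorname{av}(v^2)\,n/m}\le D(\psi)+O(\Delta).$$
Write $w=\|w\|u$ and add $b\operatorname{av}(vy)=O(|b|\Delta)$. ∎

We will repeatedly use $\psi_\theta(t)=\min\{t_-,\theta\}$, with $\theta\ge1$. Since $0\le v\le\theta$ implies $\theta L\ge\operatorname{av}(v(1-M))$, Lemma 5 gives
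$$\theta L\ge\mathbb E\psi_\theta(G)-D(\psi_\theta)\|w\|-O\big((1+\|w\|)\Delta\big).\tag{7}$$
For $\alpha=2$ we have $1/\alpha=\mathbb E[G_-^2]$. The arithmetic-geometric mean inequality then gives
$$D(\psi_\theta)\le\tfrac12\mathbb E\big[(G_--\psi_\theta(G))^2\big]\le e^{-\theta^2/2}.\tag{8}$$

**Lemma 6 (Below the threshold).** Suppose $1<\alpha\le2$ and $(\alpha,p)\ne(2,1/2)$. W.h.p. there is $w$ with $\|w\|=O(1)$ and $Aw\ge1$.

*Proof.* The components of the rows orthogonal to $w^\circ$ form a standard Gaussian matrix in dimension $n-1$, independent of $V=Aw^\circ$. Also $\mathbb EV_1=(1-2p)\sqrt{2/\pi}$.

The function $\mathbb E[(\nu-tV_1-G)_+^2]$ equals $1/2$ at $\nu=t=0$. Its derivative in $t$ there is nonzero when $p\ne1/2$. In all the stated cases, we can therefore choose $t$ and $\nu>0$ that make it smaller than $1/\alpha$.

Condition on $V$ and apply Lemma 2(2) to $\{z:z\ge\nu-tV\}$. W.h.p. there is $u\perp w^\circ$ with $\|u\|\le1$ and $Au\ge\nu-tV$. Take $w=(u+tw^\circ)/\nu$. ∎

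**Lemma 7 (At the threshold).** Let $m=2n$, and suppose $R\to\infty$ and $R\Delta\to0$. W.h.p.,
$$\min_{\|w\|\le R}L=\frac{1+o(1)}{2\sqrt{\pi\ln R}},\tag{9}$$
whether $b$ is free or fixed to zero. Furthermore, w.h.p. $F^*=(1+o(1))/\sqrt{2\pi\ln n}$.

*Proof.* For the lower bound in (9), use (7) and (8) with $\theta=\sqrt{2\ln(R\ln R)}$. They give $\theta L\ge1/\sqrt{2\pi}-o(1)$.

For the upper bound, put $\nu=1/R$ and choose $\theta$ with $\Pr[G\le-\theta]=2\nu$. Then $\theta\sim\sqrt{2\ln R}$. Define $\ell$ by
$$\nu\ell(2\theta-1)=\nu\sqrt{2/\pi}+\nu^2+2\Delta,$$
so that $\ell\sim1/(2\sqrt{\pi\ln R})$. We bound the distance from $g$ to the convex set
$$\mathcal S=\{z:\operatorname{av}((\nu-z)_+)\le\nu\ell\}.$$

Let $d=(\nu-g)_+$ and let $e$ indicate the coordinates with $g_i\le-\theta$. W.h.p.,
$$\operatorname{av}(e)\ge\nu,\qquad\operatorname{av}(d^2)\le\tfrac12+\nu\sqrt{2/\pi}+\nu^2+\Delta.$$
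The second bound uses Taylor's theorem for $\mathbb E[(\nu-G)_+^2]$, whose second derivative in $\nu$ is at most two.

Set $\tau=\nu\ell/\operatorname{av}(e)\le1$ and $z=g+d-\tau e$. Then $z\in\mathcal S$. Since $d_i\ge\theta$ wherever $e_i=1$,
$$\operatorname{av}((z-g)^2)\le\operatorname{av}(d^2)-\nu\ell(2\theta-\tau)\le\tfrac12-\Delta.$$
Thus $\operatorname{dist}(g,\mathcal S)^2\le n(1-2\Delta)<\|h\|^2$ w.h.p. Lemma 2(2) gives $\|u\|\le1$ with $Au\in\mathcal S$, and the classifier $(Ru,0)$ has loss at most $\ell$.

Taking $R=\sqrt n/\ln n$ gives the upper bound on $F^*$. A minimizer of $F$ consequently has norm at most $\sqrt m/(\ln n)^{1/4}$. Applying (9) with this radius gives the lower bound. ∎

**Lemma 8 (Above the threshold).** Let $\alpha>2$. There are constants $R,\phi,\epsilon_0>0$ such that w.h.p.:

1. Some classifier with $\|w\|\le R$ and $b=0$ is $O(\Delta)$-optimal.
2. For $\epsilon\le\epsilon_0$, every $\epsilon$-optimal classifier has $\|w\|=\Omega(1)$ and satisfies $|M_i-1|=O(\epsilon+\Delta)$ for at least $\phi m$ rows.

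*Proof.* For a large constant $\theta$, we have $D(\psi_\theta)<0$. By (7), every classifier with $L\le1$ has $\|w\|=O(1)$.

For $\nu\ge0$, choose $\theta=\theta(\nu)$ with $\Pr[\nu-\theta<G<\nu]=1/\alpha$, and let $\psi(t)=\min\{(\nu-t)_+,\theta\}$. Gaussian integration by parts gives $\mathbb E[G\psi(G)]=-1/\alpha$.

At $\nu=0$, we have $\mathbb E[\psi(G)^2]<\mathbb E[G_-\psi(G)]=1/\alpha$. As $\nu\to\infty$, this second moment tends to infinity. Fix $\nu>0$ where it equals $1/\alpha$. Then $D(\psi)=0$. Put $\ell=\mathbb E\psi(G)/\theta<1$.

The identity $\theta(\nu-t-\psi(t))_+=\psi(t)(\nu-t-\psi(t))$ shows that $\mathbb E(\nu-G-\psi(G))_+=\nu\ell$. For a large constant $K$, the vector $z=g+(1-K\Delta)\psi(g)$ therefore satisfies w.h.p.
$$\|z-g\|^2\le n(1-\Delta),\qquad\operatorname{av}((\nu-z)_+)\le\nu\ell+O(\Delta).$$
Lemma 2(2) gives a classifier with $b=0$, $\|w\|\le1/\nu$ and $F\le\ell+O(\Delta)$.

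Conversely, take any classifier with $L\le1$ and the vector $v$ from Lemma 5. Coordinatewise,
$$\theta(1-M)_+\ge v(1-M)+\min\{v,\theta-v\}\,|1-M|.$$
Averaging gives
$$\operatorname{av}\big(\min\{v,\theta-v\}\,|1-M|\big)\le\theta(L-\ell)+O(\Delta).$$
Hence $F^*=\ell+O(\Delta)$, which proves part 1. A constant fraction of the coordinates of $v$ lie in $[\theta/3,2\theta/3]$, so Markov's inequality gives the margin bound in part 2. Finally, $1-L\le\operatorname{av}(M)\le2\|w\|+o(1)$, so $\|w\|=\Omega(1)$ when $\epsilon_0=(1-\ell)/2$. ∎

### 4.4 The dependence on precision

*Proof of the lower bound in Theorem 2.* It suffices to consider an arbitrary sequence with $n\to\infty$ and $\epsilon\to0$. Then $\Lambda\to\infty$ and $\Lambda\le\frac12\ln n$. By Lemma 7, w.h.p.
$$F^*+\epsilon=\frac{1+o(1)}{2\sqrt{\pi\Lambda}}.\tag{10}$$
Put $R=e^{(1-\gamma/2)\Lambda}$, so that $R\Delta\to0$. Comparing (9) and (10) shows that every $\epsilon$-optimal classifier has $\|w\|>R$.

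Apply Lemma 5 to $\psi_\theta$, with $\theta=\sqrt{2\Lambda}$ and $\mathcal I=(-\infty,-1]$. We have $|M|\le M+2(1-M)_+$ and $\theta L=O(1)$. Hence, by (8),
$$\frac{\operatorname{av}(v|M|)}{\|w\|}\le e^{-\Lambda}+O(\Delta)+\frac{2\theta L}R=O(1/R).$$
At least $0.15m$ coordinates of $v$ are at least one. By Markov's inequality, at least $0.1m$ rows satisfy $|M_i|/\|w\|=O(1/R)$.

Output $u=w/\|w\|$ and $\beta=\pm b/\|w\|$. For one of the two signs, the resulting slab of half-width $O(1/R)$ contains at least $0.05m$ rows. Reading $O(\ln n)$ random rows selects, w.h.p., a sign whose slab contains at least $0.04m$. Theorem 4 now gives
$$Q(n,\epsilon)+O(n\ln n)=\Omega(n^{3/2}R),$$
which implies the claim. ∎

*Proof of the lower bound in Theorem 3(2).* Apply the same reduction to Lemma 8(2), with $u=w/\|w\|$ and $\beta=(1\pm b)/\|w\|$. The slab has half-width $O(\epsilon)$ and contains a constant fraction of the rows. Decrease $\epsilon_0$ so that Theorem 4 applies. ∎

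### 4.5 Fixed precision

Theorem 4 needs a sufficiently thin slab. To cover every $\epsilon<1$, including the value $0.1$ used in [1], we apply an uncertainty relation to the columns.

*Proof of the lower bounds in Theorem 1.* By Lemmas 6 and 7, $F^*=o(1)$ w.h.p. An $\epsilon$-optimal classifier therefore has $\operatorname{av}(M)\ge1-L=\Omega(1)$.

Let $\psi(t)$ be $-t$ clipped to a large fixed symmetric interval. Then $D(\psi)<0$, because $\alpha>1$. Lemma 5 gives $\operatorname{av}(|M|)\ge\Omega(\|w\|)-o(1)$, and hence $\operatorname{av}(M)\ge\Omega(\|w\|)-3$. Taking a suitable convex combination of the two bounds, and using $b\operatorname{av}(y)=o(1+\|w\|)$, we get
$$\operatorname{av}(Aw)=\Omega(1+\|w\|).\tag{11}$$

**Reduction to estimating column sums.** Let $r_j$ be the norm of column $j$, and put
$$c_{ij}=\omega_{ij}/r_j,\qquad S_j=\sum_ic_{ij}\sigma_{ij}.$$
W.h.p. all $r_j$ lie in $[\sqrt m/2,2\sqrt m]$, while $c_*:=\max c_{ij}=O(\sqrt{\ln n/n})$ and $\sum_{i,j}c_{ij}^4=O(1)$. Fix magnitudes and labels with these properties for which (11) holds with probability at least $1/2$.

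Set $u_j=w_jr_j/(2\sqrt m\|w\|)$, or $u=0$ if $w=0$. Then $\|u\|\le1$, and $u^\top S\ge c\sqrt n$ with probability at least $1/2$, for a constant $c>0$.

The coefficients of the signs in $u^\top S$ have total magnitude at most $\sqrt{mn}$. Sampling $O(n\ln n)$ signs thus estimates $u^\top S$ within $c\sqrt n/4$, except with probability $1/n$. Replace $u$ by zero if the estimate is below $3c\sqrt n/4$.

Since $\mathbb E\|S\|^2=n$, failures of this test contribute at most one in absolute value to $\mathbb E[u^\top S]$. So now $\mathbb E[u^\top S]\ge c\sqrt n/3$. The estimate $\widehat S=(c/3)\sqrt n\,u$ satisfies
$$\mathbb E\|S-\widehat S\|^2\le(1-c^2/9)n.\tag{12}$$
It remains to bound the number $T$ of queries needed for (12).

**Classical algorithms.** Given the transcript, the unread signs are independent and uniform. Hence
$$\mathbb E\|S-\widehat S\|^2\ge n-\mathbb E\sum_{(i,j)\text{ read}}c_{ij}^2\ge n-O(\sqrt T),$$
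and $T=\Omega(n^2)$.

**Quantum algorithms.** Regard $S_j$ as $\sum_ic_{ij}Z_{ij}$ and $\widehat S_j$ as an observable on the output register. Put
$$P_j=\sum_ic_{ij}Y_{ij},\qquad B_j=\sum_ic_{ij}^2X_{ij}.$$
Then $[P_j,S_j-\widehat S_j]=2\mathrm iB_j$ and $\|B_j\|\le1$. For a constant $K$, define
$$f(t)=(1-|t|/K)_+,\qquad e_j^2=\langle\min\{P_j^2,K^2\}\rangle,\qquad d_j=\|(S_j-\widehat S_j)\Psi\|.$$

The vector $\Phi=f(P_j)\Psi$ satisfies $\|P_j\Phi\|\le e_j$ and $\|\Psi-\Phi\|=e_j/K$. As in Lemma 3, $\|[Z_{ij},f(P_j)]\|\le2c_{ij}/K$, so $\|[S_j,f(P_j)]\|\le2/K$. The commutator identity now gives
$$\langle B_j\rangle-\frac{2e_j}K\le\langle\Phi,B_j\Phi\rangle\le\|P_j\Phi\|\,\|(S_j-\widehat S_j)\Phi\|\le e_j\left(d_j+\frac2K\right).$$

By (3), $\sum_j\langle B_j\rangle\ge n-2c_*^2T$. By Lemma 3, $\sum_je_j^2\le n+4Kc_*T$. Summing over $j$ and using Cauchy–Schwarz and (12), we obtain
$$1-\frac{2c_*^2T}n\le\left(1+\frac{4Kc_*T}n\right)^{1/2}\left(\sqrt{1-c^2/9}+\frac4K\right).$$
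Choose $K$ so that the last factor is less than one. It follows that $T=\Omega(n/c_*)=\Omega(n^{3/2}/\sqrt{\ln n})$. ∎

## 5 A matching quantum algorithm

### 5.1 Minimizing the loss over a ball

Let $\mathcal V$ be either the box $[0,m^{-1/2}]^m$ or the nonnegative part of the unit ball in $\mathbb R^m$. Define
$$L_{\mathcal V}(w)=\max_{v\in\mathcal V}\frac{v^\top(\mathbf 1-Aw)}{\sqrt m}.$$
In the first case this is the hinge loss with $b=0$. In the second it is $\|(1-Aw)_+\|/\sqrt m$.

**Proposition 1.** Assume (2). Fix $\gamma>0$, and let $R\ge1$ and $0<\eta\le1$ satisfy $R/\eta\le\operatorname{poly}(n)$. One can minimize $L_{\mathcal V}$ over $\|w\|\le R$ within $\eta$, w.h.p., in quantum time $\widetilde O(n^{3/2}(R/\eta)^{1+\gamma})$. The same holds classically with $n^2$ in place of $n^{3/2}$.

*Proof.* For $z=(u,v)$, set $Bz=(-A^\top v,Au)/(2\sqrt m)$. This matrix is skew-symmetric and has norm at most one. Measure time in units of $\widetilde O(n^{3/2})$. By Lemma 1, computing $Bz$ with Euclidean error $\xi$ costs $O(1+\|z\|/\xi)$ units. Classically, use exact products and units of $O(n^2)$.

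Let $\mathcal Z$ be any translate of $\{\|u\|\le1\}\times\mathcal V$. For $\lambda>0$, let $z(\lambda,c)$ be the unique $z\in\mathcal Z$ satisfying
$$(Bz+\lambda z+c)^\top(z'-z)\ge0\qquad\text{for all }z'\in\mathcal Z.\tag{13}$$
Adding two such inequalities shows that $z(\lambda,c)$ is $1/\lambda$-Lipschitz in $c$.

A *coarse solve* takes a bound $D\ge\|z(\lambda,c)\|$ and returns a point within $D/4$ of $z(\lambda,c)$. Let $H(\lambda)$ bound its cost.

**Refinement.** Fix $K\ge1$, and start with $z_0=0$ and $c_0=c$. Put $D_k=2^{-k}D$. We maintain that $z_k$ and $c_k+(B+\lambda I)z_k$ are known, and that $\|z(\lambda,c_k)-z_k\|\le D_k$.

Move the origin to $z_k$. A coarse solve gives $z_{k+1}$ within $D_k/4$ of $z(\lambda,c_k)$. Estimate $B(z_{k+1}-z_k)$ with error at most $\lambda D_k/(4K)$, and define $c_{k+1}$ by adding the estimation error to $c_k$. This preserves the invariant. After $\ell$ steps,
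$$\|z_\ell-z(\lambda,c_\ell)\|\le2^{-\ell}D,\qquad\|c_\ell-c\|\le\frac{\lambda D}{2K},\tag{14}$$
at a cost of $\ell\,(H(\lambda)+O(1+K/\lambda))$.

**Recursion.** The solution $z^*=z(\lambda,c)$ is the projection of $-(c+Bz^*)/\lambda$ onto $\mathcal Z$. For $\lambda\ge4$, projecting $-c/\lambda$ is therefore a coarse solve.

For $\lambda<4$ and a constant integer $q\ge2$, consider the map
$$z\longmapsto z\big(q\lambda,\;c-(q-1)\lambda z\big).$$
It is a $(1-1/q)$-contraction with fixed point $z^*$. Apply it $3q$ times starting from zero, with error at most $D/(8q)$ each time. The iterates stay within $D$ of $z^*$, and the final error is at most $e^{-3}D+D/8<D/4$.

Each required value has norm at most $2D$. By (14), refinement computes it accurately enough with $K=16q$ and $\ell=\lceil\log_2(32q)\rceil$. Thus
$$H(\lambda)\le3q\ell\,H(q\lambda)+O(1/\lambda).$$
Choose $q$ with $6\ell\le q^\gamma$. Induction gives $H(\lambda)=O(\lambda^{-1-\gamma})$ for $\lambda\le1$.

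**The SVM.** Take the untranslated set $\mathcal Z$ and $c=(0,-\mathbf 1/(2R\sqrt m))$. For small $\lambda$, run refinement with $D=2$, $K=1$ and $\ell=\lceil\log_2(1/\lambda)\rceil$. By (13) and (14), the result is within $2\lambda$ of a point $z\in\mathcal Z$ with
$$\max_{z'\in\mathcal Z}(Bz+c)^\top(z-z')=O(\lambda).$$
The left side is the duality gap for $\min_u\max_vv^\top(\mathbf 1/R-Au)/(2\sqrt m)$. The primal objective of this game is the $1$-Lipschitz function $L_{\mathcal V}(Ru)/(2R)$.

Project the computed $u$ onto the unit ball and return $w=Ru$. The error is $O(R\lambda)$, so $\lambda=\Theta(\eta/R)$ suffices. There are polynomially many product estimates, and all succeed w.h.p. ∎

### 5.2 Final complexity

*Proof of the upper bound in Theorem 2.* Again let $n\to\infty$ and $\epsilon\to0$. If $e^{(1+\gamma)\Lambda}\ge\sqrt n$, read the entire input.

Otherwise, $R=e^{(1+\gamma/4)\Lambda}$ is at most $n^{1/2-\Omega(1)}$. Apply Proposition 1 to the hinge loss, with this radius, error $1/\Lambda$ and exponent parameter $\gamma/4$. By (9) and (10), its output satisfies
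$$F\le\frac{R^2}m+\frac{1+o(1)}{2\sqrt{\pi(1+\gamma/4)\Lambda}}+\frac1\Lambda\le F^*+\epsilon.$$
The time bound follows because $(R\Lambda)^{1+\gamma/4}\le e^{(1+\gamma)\Lambda}$ for large $\Lambda$. ∎

*Proof of the upper bounds in Theorems 1 and 3(2).* For Theorem 1, use Proposition 1 with $R=\ln n$ and $\eta=\epsilon/2$. Lemmas 6 and 7 show that the output has $F\le\epsilon/2+o(1)$. For Theorem 3(2), use the constant radius from Lemma 8 and $\eta=\epsilon/2$, noting that $\Delta=o(\epsilon)$. ∎

*Proof of Theorem 3(1).* Apply Proposition 1 with the second choice of $\mathcal V$, the radius from Lemma 6 and inverse-polylogarithmic error. After multiplying its output by three, we have $w_0$ with
$$\|w_0\|=O(1),\qquad\|(3-Aw_0)_+\|\le\sqrt n/\ln^2n.$$
We remove the remaining violations in $k_0=\lceil\log_2n\rceil$ rounds. Put $\tau=1/k_0$ and $\varphi_k=\|(3-k\tau-Aw_k)_+\|$.

In round $k$, compute $\hat z$ with $\|\hat z-Aw_k\|_\infty\le\tau/4$, and set $d=(3-k\tau-\tau/2-\hat z)_+$. Then
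$$\|d\|\le\varphi_k,\qquad|\operatorname{supp}d|\le16\varphi_k^2/\tau^2,\qquad Aw_k+d\ge3-k\tau-3\tau/4.$$
Obtain $w_{k+1}$ by adding an estimate of $A^\top d/n$ with Euclidean error at most $\|d\|/(8\sqrt m)$. Lemma 1 implements the round in time $\widetilde O(n^{3/2})$.

Let $e=A(w_{k+1}-w_k)-d$, which has norm $O(\|d\|)$. The set
$$J=\operatorname{supp}d\cup\{i:|e_i|>\tau/4\}$$
has size $O(\varphi_k^2/\tau^2)$, which is $o(n)$ as long as $\varphi_k\le\varphi_0$. By (2), $\|e_J\|\le\|d\|/4+\|d\|/4$. Since $3-(k+1)\tau-Aw_{k+1}\le-\tau/4-e$, we get $\varphi_{k+1}\le\varphi_k/2$.

After $k_0$ rounds, $\varphi_{k_0}\le1$, and hence $Aw_{k_0}\ge1$. The updates have total norm $O(\varphi_0/\sqrt n)=o(1)$. The classifier $(w_{k_0},0)$ therefore has zero hinge loss and $F=O(1/n)$. ∎
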